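# Nearly Optimal Approximate Regret for Decentralized Online Continuous Submodular Maximization via Linearization with a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized online continuous submodular maximization (D-OCSM), $n$ learners on a network with spectral gap $\rho$ maximize DR-submodular rewards for $T$ rounds. The best known approximate regret, $O(n\rho^{-1/4}\sqrt{T\log n})$, comes from a reduction to decentralized online convex optimization and nearly meets the lower bound for that problem. We show that D-OCSM is strictly easier. At the same approximation ratios, every learner can achieve regret $O(\sqrt{nT})+\tilde O(nd\rho^{-1/2})$ in dimension $d$, so the leading term does not depend on the network. With only one linear optimization step per round, the bound grows by an additive $\tilde O(nd^2)$, and no smoothness is needed. For downward-closed sets, we also raise the ratio from $1/e$ to $2\sqrt3-3-\varepsilon$, at the cost of further factors of $d$. Finally, we prove lower bounds that determine the minimax regret at the original ratios up to logarithmic factors, jointly in $n$, $\rho$, $d$, $T$ and the number of communication rounds. The key tool is a linearization with a negative quadratic term, which cancels the cost of communication delay.

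## 1 Introduction

Consider $n$ learners placed on the vertices of a connected graph. In round $t\in[T]$, learner $i$ plays a point $x_t^i$ of a convex set $\mathcal K\subseteq[0,1]^d$ and queries one stochastic gradient of its own reward $f_t^i$. It may then exchange one message with its neighbors. In D-OCSM the rewards are DR-submodular, and each learner is judged on the global reward $f_t=\sum_jf_t^j$ through its $\alpha$-regret

$$\mathrm{Reg}(T,i,\alpha)=\alpha\max_{y\in\mathcal K}\sum_{t=1}^Tf_t(y)-\sum_{t=1}^Tf_t(x_t^i).$$

Let $\nu=\min_{x\in\mathcal K}\|x\|_\infty$, and let $\rho$ be the spectral gap of the gossip matrix. Wan et al. (2026) reduce D-OCSM to decentralized online convex optimization (D-OCO). For $\alpha=(1-\nu)/4$, and for $\alpha=1-1/e$ with monotone rewards, they obtain regret $O(n\rho^{-1/4}\sqrt{T\log n})$. Their projection-free algorithms pay a further $O(nT^{3/4})$, or $O(nT^{2/3})$ under smoothness. For smooth rewards on downward-closed sets, they obtain $(1/e)$-regret $\tilde O(n\rho^{-1/3}T^{2/3})$.

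Better worst-case guarantees for D-OCO cannot improve the first of these bounds by much, because D-OCO has an $\Omega(n\rho^{-1/4}\sqrt T)$ lower bound (Wan et al., 2024). However, that lower bound concerns exact regret. It leaves open whether approximate regret must pay the same price for decentralization.

We show that it need not, even at ratios that efficient algorithms cannot improve. Let $G$ bound the stochastic gradients and $R$ the radius of $\mathcal K$. Our contributions are as follows.

- **A network-independent leading term.** At each of the three ratios above, every learner has expected regret at most $7GR\sqrt{nT}+\tilde O(nGd\rho^{-1/2})$. The leading term improves by a factor of order $\rho^{-1/4}\sqrt{n\log n}$. The factor $\sqrt n$ uses independence of the learners' gradient noise, and the rest of the improvement does not.
- **Less computation and communication.** The same leading term holds with one linear optimization step per round. For long horizons, $\tilde O(\sqrt T)$ such steps and $\tilde O(\sqrt T)$ communication rounds suffice in total.
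- **A larger ratio.** On downward-closed sets we reach $2\sqrt3-3-\varepsilon\approx0.464-\varepsilon$, with the same dependence on $n$, $\rho$ and $T$.
- **Matching lower bounds.** With $M$ scheduled communication rounds and $\Delta=\rho^{-1/2}T/M$, the minimax regret over convex subsets of the cube, at the three original ratios, is
$$\tilde\Theta\Big(G\sqrt{ndT}+nG\min\{d\Delta,\sqrt{dT\Delta}\}\Big).$$

Table 1 compares the upper bounds.

**Table 1.** Bounds for D-OCSM. LO means at most one linear optimization step per round. The factors $G$ and $R$ are omitted, and $d$ is shown only for our bounds. The rows for general sets have counterparts with $\alpha=1-1/e$ for monotone rewards.

| $\mathcal K$ | Reference | $\alpha$ | Regret | Access to $\mathcal K$ |
|---|---|---|---|---|
| general | Wan et al. (2026) | $(1-\nu)/4$ | $\tilde O(n\rho^{-1/4}\sqrt T)$ | projection |
| general | Wan et al. (2026), smooth | $(1-\nu)/4$ | $\tilde O(nT^{2/3}+n\rho^{-1/4}\sqrt T)$ | LO |
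| general | Lu et al. (2026b) | $(1-\nu)/4$ | $\tilde O(n\rho^{-1/2}\sqrt T)$ | separation |
| general | **Corollary 1** | $(1-\nu)/4$ | $O(\sqrt{nT})+\tilde O(nd\rho^{-1/2})$ | Bregman projection |
| general | **Corollary 1** | $(1-\nu)/4$ | $O(\sqrt{nT})+\tilde O(nd(\rho^{-1/2}+d))$ | LO |
| downward-closed | Wan et al. (2026), smooth | $1/e$ | $\tilde O(n\rho^{-1/3}T^{2/3})$ | LO |
| downward-closed | Lu et al. (2026b) | $1/e$ | $\tilde O(n\rho^{-1/2}\sqrt T)$ | separation |
| downward-closed | **Corollary 1** | $3/8$ | $O(\sqrt{nT})+\tilde O(nd(\rho^{-1/2}+d))$ | LO |
| downward-closed | **Corollary 2** | $0.464$ | $O(d\sqrt{nT})+\tilde O(nd^2(\rho^{-1/2}+d))$ | LO |

## 2 Related Work

### 2.1 Decentralized Online Convex Optimization (D-OCO)

Wan et al. (2024) combine blocked updates with accelerated gossip and show that the minimax regret of D-OCO is $\tilde\Theta(n\rho^{-1/4}\sqrt T)$. With $M$ communication rounds, the regret is $\Omega(T/\sqrt M)$ (Wan et al., 2022). With one linear optimization step per round, the rate $T^{3/4}$ is optimal among dimension-free bounds, even for one learner (Weibel et al., 2026; Aggarwal, 2026). For smooth losses drawn i.i.d., mini-batching makes latency a lower-order effect (Dekel et al., 2012). Our bounds have the same shape as this last result, although our rewards are adversarial and need not be smooth.

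### 2.2 Decentralized Online Continuous Submodular Maximization (D-OCSM)

For one learner, boosting reduces the problem to online linear optimization at ratios $1-1/e$ and $(1-\nu)/4$ (Zhang et al., 2024). Pedramfar and Aggarwal (2024) formalize this property as upper-linearizability. Both ratios are optimal for efficient algorithms (Bian et al., 2017; Mualem and Feldman, 2023). For downward-closed sets, the online ratio has risen from $1/e$ (Lu et al., 2026a) to $4/9$ (Aggarwal and Lu, 2026) and then $2\sqrt3-3$ (Aggarwal and Du, 2026). Chen et al. (2027) characterize the optimal offline ratio, which is below $0.4705$.

For many learners, Zhang et al. (2023), Liao et al. (2023) and Lu et al. (2025) decentralize boosted gradient methods. The latter two obtain $O(T^{3/4})$ regret with $O(\sqrt T)$ communication rounds. The works closest to ours are Wan et al. (2026) and Lu et al. (2026b). Lu et al. (2026b) use a separation oracle and a barrier for a ball containing $\mathcal K$. In both works, a network factor multiplies $\sqrt T$.

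**Discussions.** Several of our ingredients have precedents.

- Our gradient weights lie halfway between those of boosting and those of measured continuous greedy (Feldman et al., 2011).
- Cancelling a stability term against a negative quadratic term is familiar from exp-concave optimization (Hazan et al., 2007).
- Foster et al. (2016) use a log-barrier to obtain fast rates for approximate regret with linear losses.
- The block structure follows Wan et al. (2024).

The new step is to show that DR-submodular functions supply a quadratic term matched to the log-barrier of the cube, with no loss in the ratios $(1-\nu)/4$ and $1-1/e$, and that this term pays for the network.

## 3 Main Results

After stating the assumptions, we give the linearizations, the algorithm and the lower bounds, in that order. The proofs are in the appendix.

### 3.1 Preliminaries

Let $\mathcal X=[0,1]^d$ and $T\ge3$. The norm $\|\cdot\|$ is Euclidean and $\odot$ is the coordinatewise product. Inequalities and scalar functions act on vectors coordinatewise. We write

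$$x\oplus y=x+y-x\odot y,\qquad \omega(x)=\min\{x,\mathbf 1-x\}.$$

**Assumption 1.** The set $\mathcal K\subseteq\mathcal X$ is compact and convex, and $\|x\|\le R$ on $\mathcal K$, where $0<R\le\sqrt d$. The learners know a point $\underline x\in\mathcal K$ with $\|\underline x\|_\infty=\nu$.

**Assumption 2.** Each $f_t^i:\mathcal X\to\mathbb R_{\ge0}$ is differentiable and DR-submodular, meaning that $x\le y$ implies $\nabla f_t^i(x)\ge\nabla f_t^i(y)$. The rewards of round $t$ may depend on everything that happened before round $t$.

**Assumption 3.** In each round, each learner may query a stochastic gradient of its reward at one point of $\mathcal X$. Conditionally on the past, the current rewards and the learners' random choices so far, the $n$ answers are unbiased, have norm at most $G$, and are independent.

**Assumption 4.** The gossip matrix $A$ is supported on the graph, symmetric, doubly stochastic and positive semidefinite, and $\rho=1-\sigma_2(A)>0$.

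**Remark.** This is the model of Wan et al. (2026) with two changes. We allow an adaptive adversary, and we require independent noise across learners, which holds in particular for exact gradients. Without independence, all our upper bounds hold with $n\sqrt T$ in place of $\sqrt{nT}$, so their leading terms are still free of $\rho$. Assumption 3 also implies $\|\nabla f_t^i\|\le G$.

### 3.2 Linearization with a Margin

**Definition 1.** Let $G\le\Gamma\le\Lambda$. An *$(\alpha,\Gamma,\Lambda)$-linearization* assigns two objects to each state $x\in\mathcal K$:

- a possibly random action $h(x)\in\mathcal K$, drawn without access to the reward $f$;
- a random vector $\tilde g$ with $\|\tilde g\|\le\Gamma$ and mean $g_f(x)$, computed from at most one gradient query.

For all admissible $f$ and all $x,y\in\mathcal K$, these must satisfy

$$\alpha f(y)-\mathbb E f(h(x))\le\langle g_f(x),y-x\rangle-\frac1\Lambda\|\omega(x)\odot g_f(x)\|^2.\tag{1}$$

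We call the last term the *margin*. Without it, (1) is the usual upper-linearization inequality.

For general sets, a small change to boosting produces the margin. Let $q_s=(1-s)\underline x+sx$, play $h(x)=(\underline x+x)/2$, and set

$$g_f(x)=\int_0^{1/2}\frac{1}{4(1-s)^3}\Big(\mathbf 1-\frac{q_s}2\Big)\odot\nabla f(q_s)\,ds.\tag{2}$$

This differs from the vector of Zhang et al. (2024), used by Wan et al. (2026), only in the factor $\mathbf 1-q_s/2$.

**Theorem 1.** *Under Assumptions 1–3, linearizations with the following parameters $(\alpha,\Gamma,\Lambda)$ exist.*

- *(a) For general $\mathcal K$: $\big((1-\nu)/4,\ G,\ 8G\big)$.*
- *(b) For monotone rewards: $(1-1/e,\ G,\ 4G)$.*
- *(c) For downward-closed $\mathcal K$, meaning that $\mathbf 0\le x\le y\in\mathcal K$ implies $x\in\mathcal K$: $(3/8,\ G,\ 200G)$.*
- *(d) For downward-closed $\mathcal K$, $C^1$ rewards and $0<\varepsilon\le1/5$: $\big(2\sqrt3-3-\varepsilon,\ 2dG,\ \max\{2d,1/\varepsilon\}G\big)$.*

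**Remark.** Case (c) simplifies a construction of Buchbinder and Feldman (2019). Its purpose is to exceed $1/e$ with dimension-free $\Gamma$ and $\Lambda$. Case (d) adds a margin to the inequality of Aggarwal and Du (2026).

### 3.3 A Decentralized Algorithm Based on the Margin

Split the horizon into blocks $\mathcal T_0,\dots,\mathcal T_B$ of $L$ rounds, where the last may be shorter. For $\mu>0$ and $\lambda\ge0$, define

$$\Psi(x)=\frac\mu2\|x\|^2-\lambda\sum_{k=1}^d\ln\Big[\Big(x_k+\frac1T\Big)\Big(1-x_k+\frac1T\Big)\Big],\qquad P(Z)=\operatorname*{argmax}_{x\in\mathcal K}\ \langle Z,x\rangle-\Psi(x).$$

The quadratic part of $\Psi$ controls the noise, which averages out over rounds and learners. The barrier controls the mean of the feedback, which can add up coherently while messages travel. The resulting stability cost has the same form as the margin, so $\lambda$ can be proportional to $L$ rather than to $\sqrt{LT}$.

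Let $C=\lceil\rho^{-1/2}\log_2(9n^2dT)\rceil$ and $\delta=\Gamma/\sqrt d$.

> **Algorithm 1** (for learner $i$)
>
> **Input:** a linearization, a block size $L\ge C$, and parameters $\mu,\lambda$.
>
> Set $\bar g_b=\mathbf 0$ for $b\le0$, and write $Z_b=\sum_{a\le b}\bar g_a$. In block $b=0,\dots,B$, run three tasks concurrently.
>
> 1. **Play.** If $b=0$, play $\underline x$. Otherwise, in each round $t\in\mathcal T_b$, play a fresh draw of $h(u_b)$ and obtain the estimate $\tilde g_t^i$ for $f_t^i$ at $u_b$. Round each coordinate randomly and without bias to an adjacent multiple of $\delta$, giving $\hat g_t^i$.
> 2. **Average** (if $2\le b<B$). Apply $C$ steps of Chebyshev-accelerated gossip to the local sums $\sum_{t\in\mathcal T_{b-1}}\hat g_t^i$. Let $\bar g_{b-1}$ be the point of $(\delta/n)\mathbb Z^d$ nearest to the result.
> 3. **Update** (if $b<B$). Compute $u_{b+1}\in\mathcal K$ with $\|u_{b+1}-P(Z_{b-2})\|\le1/T$, using a deterministic routine common to all learners.

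Random draws are private and independent. We omit the learner index on $\bar g_b$ and $u_b$ because of the following lemma.

**Lemma 1.** *Task 2 returns exactly $\frac1n\sum_j\sum_{t\in\mathcal T_{b-1}}\hat g_t^j$ at every learner. Hence all learners hold the same state. At most $CT/L$ rounds involve communication.*

**Theorem 2.** *Suppose Assumptions 1–4 hold, and run Algorithm 1 with an $(\alpha,\Gamma,\Lambda)$-linearization. The following bounds hold for every learner $i$.*

*(i) With $\mu=5\Gamma\sqrt{T/n}/R$ and $\lambda=24L\Lambda$,*
$$\mathbb E[\mathrm{Reg}(T,i,\alpha)]\le7\Gamma R\sqrt{nT}+28\,n\Lambda dL\ln T.$$

*(ii) With $\mu=7\Gamma\sqrt{LT}/R$ and $\lambda=0$, and even if (1) holds only without its margin,*
$$\mathbb E[\mathrm{Reg}(T,i,\alpha)]\le11\,n\Gamma R\sqrt{LT}+n\Gamma.$$

**Remark.** Part (i) is the main bound: the block size does not multiply $\sqrt T$. Part (ii) recovers the earlier rate up to logarithmic factors and is the better choice for short horizons.

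Task 3 is a Bregman projection onto $\mathcal K$. Since long blocks are now cheap, it can be carried out by linear optimization instead. We assume that this oracle breaks ties by a fixed rule.

**Lemma 2.** *Task 3 can be performed with $N$ linear optimization steps and no other access to $\mathcal K$. Here $N=O(d\log(ndT\Lambda/\Gamma))$ under tuning (i), and $N=O(d\log(ndT))$ under tuning (ii).*

For a budget of $M\le T$ communication rounds, take $L=\lceil CT/M\rceil$. For the projection-free version, take $L=\max\{\lceil CT/M\rceil,N\}$. Substituting Theorem 1 into Theorem 2(i) gives two corollaries.

**Corollary 1.** *In cases (a)–(c), Algorithm 1 communicates in at most $M$ rounds and ensures, for every $i$,*
$$\mathbb E[\mathrm{Reg}(T,i,\alpha)]\le7GR\sqrt{nT}+O\Big(nGd\,\rho^{-1/2}\,\frac TM\log^2(ndT)\Big).$$
*With at most one linear optimization step per round and no projection onto $\mathcal K$, the bound increases by $O(nGd^2\log^2(ndT))$.*

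**Corollary 2.** *In case (d), with at most one linear optimization step per round, Algorithm 1 ensures, for every $i$,*
$$\mathbb E[\mathrm{Reg}(T,i,2\sqrt3-3-\varepsilon)]\le14\,dGR\sqrt{nT}+\tilde O\big(nGd(d+1/\varepsilon)(\rho^{-1/2}+d)\big).$$

**Remark.** With $M=T$, the first bound of Corollary 1 improves on $nGR\rho^{-1/4}\sqrt{T\log n}$ once $T$ exceeds $(d/R)^2\rho^{-1/2}$ by logarithmic factors. For fixed $n,d,\rho,R$, taking $M$ of order $\sqrt T\log^3T$ preserves the leading term and uses $\tilde O(\sqrt T)$ linear optimization steps in total. The routine of Lemma 2 is a cutting-plane method, so it needs more arithmetic per oracle call than a Frank–Wolfe step.

The action map in case (d) is discontinuous, so analyses that bound disagreement through Lipschitz continuity do not apply to it. Exact agreement avoids this difficulty. For the same reason, Theorem 2(ii) gives $\tilde O(\sqrt T)$ regret at the exact ratio $2\sqrt3-3$, although with a network-dependent leading term.

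### 3.4 Lower Bounds

We now allow arbitrary messages between neighbors, unlimited computation and shared randomness. Within a round, the learners play, query and then possibly communicate. Communication takes place in at most $M$ rounds, fixed in advance.

**Theorem 3.** *Let $m=\lfloor d/8\rfloor\ge1$, $0<R\le\sqrt m$ and $\alpha\in[1/4,1]$. Suppose at least $n/2$ vertices are at distance at least $\tau$ from learner $i$, where $\tau\ge1$ is an integer. Put $D=\tau T/(M+\tau)$. There is a downward-closed set $\mathcal K$ of radius $R$ on which every algorithm has*
$$\mathbb E[\mathrm{Reg}(T,i,\alpha)]\ge\max\Big\{\frac{GR\sqrt{nT}}{512},\ \frac{nGR}{23}\min\{\sqrt m\,D,\sqrt{TD}\}\Big\}$$
*for some oblivious sequence of monotone linear rewards and some oracle satisfying Assumptions 2 and 3.*

These instances have $\nu=0$ and belong to all four cases of Theorem 1.

**Corollary 3.** *Let $d\ge8$, let $n$ be a multiple of $4\tau$, and let $\tau\le M\le T$. There is a network on $n$ vertices with $\rho=\Theta(\tau^{-2})$ for which the following holds. In each of cases (a)–(c), and also for $\alpha=1/e$ on downward-closed sets, the minimax expected $\alpha$-regret over all admissible $\mathcal K\subseteq[0,1]^d$ is*
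$$\tilde\Theta\Big(G\sqrt{ndT}+nG\min\{d\Delta,\sqrt{dT\Delta}\}\Big),\qquad\Delta=\rho^{-1/2}T/M.$$

**Remark.** The leading term of Corollary 1 is optimal up to a constant, and a polynomial factor of $d$ in its additive term is unavoidable. For $M=T$ and $R=\Theta(\sqrt d)$, the rate of Wan et al. (2026) is nearly optimal up to $T\approx d\rho^{-1/2}$. Beyond that horizon, the cost of the network grows only polylogarithmically.

## 4 Conclusion

Linearizations of DR-submodular functions can carry a margin that absorbs communication delay. This gives every learner the optimal leading term $GR\sqrt{nT}$ on every network, including with projection-free updates, and it determines the trade-off between regret and communication up to logarithmic factors.

Three gaps remain. For $R\ll\sqrt d$, the dimension factor in the additive term lies between $R\sqrt d$ and $d$. We do not know whether the projection-free term $nd^2$ is necessary. At the ratio $2\sqrt3-3$, our network-independent bound loses $\varepsilon$ in the ratio and a factor $d$ in the leading term.

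## Appendix A. Analysis of the Linearizations

A DR-submodular function is concave along nonnegative directions and satisfies $f(x)+f(y)\ge f(x\vee y)+f(x\wedge y)$ (Bian et al., 2017). For $f\ge0$ and $q,y\in\mathcal X$, the concavity gives

$$\langle\nabla f(q),y\odot(\mathbf 1-q)\rangle\ge f(y\oplus q)-f(q),\tag{3}$$

$$\langle\nabla f(q),v\rangle\le f(q)-f(q-v)\le f(q)\qquad\text{for }\mathbf 0\le v\le q,\tag{4}$$

$$f(y\oplus q)\ge(1-c)f(y)+cf\big(y\oplus(q/c)\big)\ge(1-c)f(y)\qquad\text{for }\|q\|_\infty\le c,\ 0<c\le1.\tag{5}$$

In cases (a)–(c), $g_f(x)$ is an integral of vectors $W\odot\nabla f(q)$, with $W\in[0,1]^d$, against a measure of mass at most one that does not depend on $f$. To estimate it, sample $(W,q)$ from the normalized measure, query at $q$, and multiply the answer by $W$ and by the mass. This estimate is unbiased and has norm at most $G$. It therefore remains to prove (1).

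### A.1 Proof of Theorem 1(a) and (b)

Both cases use the identity

$$\Big(\mathbf 1-\frac q2\Big)\odot(y-x)+x=y\odot(\mathbf 1-q)+q\odot\frac{x+y}2.\tag{6}$$

They also use the following bound, valid for measurable $p:[0,\sigma]\to[0,U]$:

$$\Big(\int_0^\sigma p(s)\,ds\Big)^2=2\int_0^\sigma p(s)\int_0^sp(s')\,ds'\,ds\le2U\int_0^\sigma s\,p(s)\,ds.\tag{7}$$

Write $\omega=\omega(x)$.

**Case (a).** Let $q_s=(1-s)\underline x+sx$ and $\phi(s)=f(q_s)$. Then

$$(1-s)\phi'(s)=\langle\nabla f(q_s),x-q_s\rangle,\qquad1-\|q_s\|_\infty\ge(1-s)(1-\nu),\qquad q_s\ge s\omega.$$

For each $k$, the number $1-(x_k+y_k)/2$ lies in $[\omega_k/2,\,1-\omega_k/2]$. Hence the vector

$$v=q_s\odot\Big(\mathbf 1-\frac{x+y}2+\frac\omega2\odot\operatorname{sign}\nabla f(q_s)\Big)$$

satisfies $\mathbf 0\le v\le q_s$. Applying (4) to $v$ and using $q_s\ge s\omega$ gives

$$\Big\langle\nabla f(q_s),\,q_s\odot\Big(\mathbf 1-\frac{x+y}2\Big)\Big\rangle\le\phi(s)-\frac s2\sum_k\omega_k^2|\partial_kf(q_s)|.\tag{8}$$

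Subtract $q_s$ from both sides of (6) and take the inner product with $\nabla f(q_s)$. By (3), (5) and (8),

$$\Big\langle\Big(\mathbf 1-\frac{q_s}2\Big)\odot\nabla f(q_s),y-x\Big\rangle+(1-s)\phi'(s)+2\phi(s)\ge(1-s)(1-\nu)f(y)+\frac s2\sum_k\omega_k^2|\partial_kf(q_s)|.$$

Multiply by $a(s)=1/(4(1-s)^3)$ and integrate over $[0,1/2]$. The terms in $\phi$ form the derivative of $\phi(s)/(4(1-s)^2)$, and $\int_0^{1/2}(1-s)a(s)\,ds=1/4$. With $g_f$ from (2) and $p_k(s)=a(s)|\partial_kf(q_s)|$, we obtain

$$\langle g_f(x),y-x\rangle+f(h(x))-\frac{f(\underline x)}4\ge\frac{1-\nu}4f(y)+\frac12\sum_k\omega_k^2\int_0^{1/2}s\,p_k(s)\,ds.$$

We have $p_k\le2G$ and $|g_f(x)_k|\le\int_0^{1/2}p_k$. By (7), the last term is at least $\|\omega\odot g_f(x)\|^2/(8G)$. Since $f(\underline x)\ge0$, this proves (1).

**Case (b).** Take $q_s=sx$, $\phi(s)=f(q_s)$, $h(x)=x$, and

$$g_f(x)=\int_0^1e^{s-1}\Big(\mathbf 1-\frac{q_s}2\Big)\odot\nabla f(q_s)\,ds.$$

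Monotonicity gives $\nabla f\ge\mathbf 0$ and $f(y\oplus q_s)\ge f(y)$. Also $q_s\odot(x+y)\ge s\,\omega\odot\omega$. Thus (6) and (3) yield

$$\Big\langle\Big(\mathbf 1-\frac{q_s}2\Big)\odot\nabla f(q_s),y-x\Big\rangle+\phi'(s)+\phi(s)\ge f(y)+\frac s2\sum_k\omega_k^2\,\partial_kf(q_s).$$

Multiply by $e^{s-1}$ and integrate over $[0,1]$. The terms in $\phi$ give $f(x)-f(\mathbf 0)/e\le f(x)$, and the coefficient of $f(y)$ becomes $1-1/e$. Applying (7) to $p_k(s)=e^{s-1}\partial_kf(q_s)\le G$ gives (1) with $\Lambda=4G$. ∎

### A.2 Proof of Theorem 1(c) and (d)

The next lemma trades a small part of the ratio for a margin.

**Lemma 3.** *Fix $f\ge0$ and $x$. Suppose that $\|g\|_\infty\le2G$ and*
$$\alpha f(y)-\mathbb Ef(h(x))\le\langle g,y-x\rangle\qquad\text{for all }y\in\mathcal X.\tag{9}$$
*Then, for any $\varepsilon>0$, inequality (1) holds with ratio $\alpha/(1+\varepsilon)$, vector $g'=g/(1+\varepsilon)$ and $\Lambda=G/\varepsilon$.*

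*Proof.* The point $x-\omega(x)\odot\operatorname{sign}g$ lies in $\mathcal X$. Using it in (9) gives $\|\omega(x)\odot g\|_1\le\mathbb Ef(h(x))$. Therefore, for every $y$,

$$\alpha f(y)-(1+\varepsilon)\mathbb Ef(h(x))\le\langle g,y-x\rangle-\varepsilon\|\omega(x)\odot g\|_1.$$

Divide by $1+\varepsilon$. Since $\|\omega(x)\odot g'\|_\infty\le G$, we have $\|\omega(x)\odot g'\|_1\ge\|\omega(x)\odot g'\|^2/G$. ∎

Decreasing $\alpha$ or increasing $\Lambda$ preserves (1).

**Case (c).** Let $\theta=1/5$. Draw $z\in\{0,1\}^d$ with independent coordinates and mean $x$. Put $a_s=\mathbf 1-z$ for $s<\theta$ and $a_s=\mathbf 1$ for $s\ge\theta$, and define

$$q_s=\mathbf 1-\exp\Big(-x\odot\int_0^sa_{s'}\,ds'\Big),\qquad W_s=a_s\odot(\mathbf 1-q_s),\qquad\phi(s)=f(q_s).$$

For $s\ne\theta$ we have $\dot q_s=W_s\odot x$. So for any $y\in\mathcal X$, (3) gives

$$\langle W_s\odot\nabla f(q_s),y-x\rangle+\phi'(s)+\phi(s)\ge f\big((a_s\odot y)\oplus q_s\big).\tag{10}$$

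For $s<\theta$, (5) and submodularity bound the right side below by

$$e^{-s}f\big((\mathbf 1-z)\odot y\big)\ge e^{-s}\big(f(y)-f(y\odot z)\big).$$

For $s>\theta$, we have $q_s=q_\theta\oplus(\mathbf 1-e^{-(s-\theta)x})$, so (5) bounds the right side below by $e^{\theta-s}f(y\oplus q_\theta)$. Let $c=1-e^{-\theta}$. The vectors $q_\theta$ and $z$ have disjoint supports, so the coordinatewise minimum of $y\oplus(q_\theta/c)$ and $y\oplus z$ is $y$. Submodularity gives $f(y\oplus(q_\theta/c))\ge f(y)-f(y\oplus z)$. By (5),

$$f(y\oplus q_\theta)\ge f(y)-cf(y\oplus z).$$

Multiply (10) by $e^s$, integrate over $[0,1]$, and use $\phi(0)\ge0$ and $(1-\theta)(e^\theta-1)\le\theta$. This gives

$$\Big\langle\int_0^1e^sW_s\odot\nabla f(q_s)\,ds,\ y-x\Big\rangle+ef(q_1)\ge\big(\theta+(1-\theta)e^\theta\big)f(y)-\theta\big(f(y\odot z)+f(y\oplus z)\big).$$

Next, apply Jensen's inequality one coordinate at a time, followed by (3) and (4) at $q=x$:

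$$\mathbb E\big[f(y\odot z)+f(y\oplus z)\big]\le f(y\odot x)+f(y\oplus x)\le2f(x)+\langle\nabla f(x),y-x\rangle.$$

Let $h(x)$ equal $q_1$ with probability $e/(e+2\theta)$, and $x$ otherwise. It is feasible because $\mathbf 0\le q_1\le x$. The last two displays prove (9) with

$$g=\frac{\theta\nabla f(x)+\mathbb E\int_0^1e^sW_s\odot\nabla f(q_s)\,ds}{e+2\theta},\qquad\alpha=\frac{\theta+(1-\theta)e^\theta}{e+2\theta}>0.377.$$

The measure defining $g$ has mass $(\theta+e-1)/(e+2\theta)<1$. Lemma 3 with $\varepsilon=1/200$ finishes this case, since $0.377/1.005>3/8$.

**Case (d).** We use the following result of Aggarwal and Du (2026, Theorem 4.2, with the representation described in their Sections 1 and 5.1).

> Let $\alpha_0=2\sqrt3-3$. There is a map $h$ with $\mathbf 0\le h(x)\le x$ and a field $g^{\mathrm{AD}}$ such that, for every nonnegative $C^1$ DR-submodular $f$ and all $x,y\in\mathcal X$,
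> $$\alpha_0f(y)-f(h(x))\le\alpha_0\langle g^{\mathrm{AD}}(f,x),y-x\rangle.$$
> Each coordinate of $g^{\mathrm{AD}}(f,x)$ is a signed combination of partial derivatives of $f$. The weights do not depend on $f$ and have total absolute value at most $9/4$.

Thus $g=\alpha_0g^{\mathrm{AD}}(f,x)$ satisfies (9) and $\|g\|_\infty\le2G$. To estimate it, choose a coordinate uniformly, choose one of its terms in proportion to its absolute weight, and rescale the queried partial derivative. The estimate is unbiased and has norm at most $\frac94\alpha_0dG\le2dG$. Lemma 3 and $\alpha_0/(1+\varepsilon)\ge\alpha_0-\varepsilon$ complete the proof. ∎

## Appendix B. Analysis of Algorithm 1

Each round contributes at most $nG\min\{2R,\sqrt d\}$ to the regret, because $\alpha f_t(y)-f_t(x)\le f_t(y)-f_t(x)$. If $L\ge T$, only block $0$ exists, and this observation proves Theorem 2. We therefore assume $L<T$.

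### B.1 Proof of Lemma 1

Let $\sigma=\sigma_2(A)$. If $\sigma=0$, one multiplication by $A$ gives the exact average. Otherwise, let $\mathsf T_C$ be the Chebyshev polynomial of degree $C$. Accelerated gossip applies the matrix $\mathsf T_C(A/\sigma)/\mathsf T_C(1/\sigma)$, which takes $C$ gossip steps by the three-term recurrence (see Scaman et al., 2017).

This matrix fixes constant vectors. On their orthogonal complement, its norm is at most

$$\frac1{\mathsf T_C(1/\sigma)}\le2(1+\sqrt\rho)^{-C}\le2^{1-C\sqrt\rho}\le\frac2{9n^2dT}.$$

We have $\|\hat g_t^i\|\le\Gamma+\delta\sqrt d=2\Gamma$. Hence the error in any coordinate at any learner is at most

$$2L\Gamma\sqrt n\cdot\frac2{9n^2dT}<\frac\delta{2n}.$$

The true average belongs to $(\delta/n)\mathbb Z^d$, so rounding recovers it. Task 3 is deterministic, so the states agree. Finally, at most $B\le T/L$ blocks use gossip. ∎

### B.2 Proof of Theorem 2

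Let $r(x)=\omega(x)+\mathbf 1/T$, so that $r(x)\le\mathbf 1$. Let $H(x)$ be the diagonal matrix with entries $\mu+\lambda/r_k(x)^2$, and define

$$\|v\|_x^2=v^\top H(x)v,\qquad\|v\|_{x,*}^2=v^\top H(x)^{-1}v.$$

**Lemma 4.** *Let $x=P(Z)$ and $x'=P(Z+E)$. If $\lambda=0$ or $\|E\|\le\lambda/3$, then*
$$\|x'-x\|_x\le\tfrac32\|E\|_{x,*}\qquad\text{and}\qquad\|\cdot\|_{x',*}\le\tfrac32\|\cdot\|_{x,*}.$$

*Proof.* Put $v=x'-x$ and $r=r(x)$. Adding the two first-order optimality conditions gives $\langle\nabla\Psi(x')-\nabla\Psi(x),v\rangle\le\langle E,v\rangle$. Each logarithm in $\Psi$ contributes a nonnegative amount to the left side. In coordinate $k$, keep only the logarithm for the endpoint nearer to $x_k$. Then

$$\mu\|v\|^2+\lambda\sum_k\frac{v_k^2}{r_k(r_k+|v_k|)}\le\langle E,v\rangle.\tag{11}$$

If $\lambda=0$, then $H=\mu I$ and both claims follow.

Otherwise, let $\zeta=(\sum_kv_k^2/r_k^2)^{1/2}$. Since $|v_k|\le\zeta r_k$ and $\|v\|\le\zeta$, (11) gives $\lambda\zeta^2/(1+\zeta)\le\lambda\zeta/3$. Hence $\zeta\le1/2$. The left side of (11) is then at least $\frac23\|v\|_x^2$, and Cauchy–Schwarz gives the first claim. The second follows from $r_k(x')\le r_k+|v_k|\le\frac32r_k$. ∎

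**Step 1: delayed linear regret.** For $1\le b\le B$, let $\bar g_b=\frac1n\sum_j\sum_{t\in\mathcal T_b}\hat g_t^j$, in agreement with Lemma 1. Set

$$w_b=P(Z_b),\qquad S_b=\|\bar g_b\|_{w_{b-3},*},$$

so that $S_b=0$ for $b\le0$. Task 3 guarantees $\|u_b-w_{b-3}\|\le1/T$ for $b\ge1$.

Induction on the number of blocks gives the be-the-leader inequality

$$\sum_{b=1}^B\langle\bar g_b,w_b\rangle-\Psi(w_0)\ge\langle Z_B,w_B\rangle-\Psi(w_B)\ge\langle Z_B,y\rangle-\Psi(y)\qquad(y\in\mathcal K).$$

Each product inside a logarithm of $\Psi$ lies in $[1/T,1]$. Hence $\Psi(y)-\Psi(w_0)\le\mu R^2/2+\lambda d\ln T$.

A sum of at most three vectors $\bar g_a$ has norm at most $6L\Gamma$, which is at most $\lambda/3$ under tuning (i). So Lemma 4 applies under both tunings. Its first claim bounds $w_b-w_{b-3}$, and its second compares the norm at $w_{b-3}$ with those at $w_{b-4}$ and $w_{b-5}$. We get

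$$\langle\bar g_b,w_b-w_{b-3}\rangle\le\tfrac32S_b\big(S_b+\tfrac32S_{b-1}+\tfrac32S_{b-2}\big).$$

By $S_aS_b\le(S_a^2+S_b^2)/2$, these terms sum to at most $6\sum_bS_b^2$. Thus, for all $y\in\mathcal K$,

$$\sum_{b=1}^B\langle\bar g_b,y-w_{b-3}\rangle\le\frac{\mu R^2}2+\lambda d\ln T+6\sum_{b=1}^BS_b^2.\tag{12}$$

**Step 2: from linear regret to approximate regret.** Let $\mathcal F_t$ contain the history before round $t$ and the rewards of round $t$. For $t\in\mathcal T_b$ with $b\ge1$, let $g_t^j=g_{f_t^j}(u_b)=\mathbb E[\hat g_t^j\mid\mathcal F_t]$. Define

$$m_b=\frac1n\sum_j\sum_{t\in\mathcal T_b}g_t^j,\qquad\xi_b=\bar g_b-m_b,\qquad Q_b=\frac1n\sum_j\sum_{t\in\mathcal T_b}\|\omega(u_b)\odot g_t^j\|^2.$$

Each error $\hat g_t^j-g_t^j$ has conditional mean zero and second moment at most $\Gamma^2+d\delta^2/4=5\Gamma^2/4$. Errors from different rounds are orthogonal in $L^2$. By Assumption 3 and the independence of the private draws, so are errors of different learners in the same round. Therefore

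$$\mathbb E\Big\|\sum_b\xi_b\Big\|^2=\sum_b\mathbb E\|\xi_b\|^2\le V:=\frac{5\Gamma^2T}{4n}.\tag{13}$$

Moreover, $\mathbb E\langle\xi_b,w_{b-3}\rangle=0$, since $w_{b-3}$ is determined before block $b$.

All learners hold the state $u_b$, so (1) applies to the action of learner $i$ and to every reward $f_t^j$. Summing over a block,

$$\begin{aligned}\frac1n\sum_{t\in\mathcal T_b}\big(\alpha f_t(y)-\mathbb E[f_t(x_t^i)\mid\mathcal F_t]\big)&\le\langle m_b,y-u_b\rangle-\frac{Q_b}\Lambda\\&\le\langle\bar g_b,y-w_{b-3}\rangle-\langle\xi_b,y-w_{b-3}\rangle+\frac{|\mathcal T_b|\Gamma}T-\frac{Q_b}\Lambda.\end{aligned}$$

This holds on every sample path and for all $y$ at once. Sum over $b$, apply (12), and use $-\langle\sum_b\xi_b,y\rangle\le R\|\sum_b\xi_b\|$. After adding block $0$, maximizing over $y$ and taking expectations, we obtain

$$\begin{aligned}\frac{\mathbb E[\mathrm{Reg}(T,i,\alpha)]}n\le{}&LG\min\{2R,\sqrt d\}+\Gamma+R\sqrt V+\frac{\mu R^2}2+\lambda d\ln T\\&+\mathbb E\sum_{b=1}^B\Big(6S_b^2-\frac{Q_b}\Lambda\Big).\end{aligned}\tag{14}$$

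**Step 3: the margin cancels the delay.** Use tuning (i). We bound the noise using the quadratic part of $H$, and the mean using its barrier part:

$$S_b^2\le\frac2\mu\|\xi_b\|^2+\frac2\lambda\|r(w_{b-3})\odot m_b\|^2.$$

We have $r(w_{b-3})\le\omega(u_b)+(2/T)\mathbf 1$. Cauchy–Schwarz gives $\|\omega(u_b)\odot m_b\|^2\le LQ_b$ and $\|m_b\|^2\le L|\mathcal T_b|\Gamma^2$. Hence

$$6S_b^2\le\frac{12}\mu\|\xi_b\|^2+\frac{24L}\lambda Q_b+\frac{96L|\mathcal T_b|\Gamma^2}{\lambda T^2}.$$

Since $\lambda=24L\Lambda$, the middle term equals $Q_b/\Lambda$ and cancels in (14). The last terms sum to at most $4\Gamma/T\le2\Gamma$. Consequently,

$$\frac{\mathbb E[\mathrm{Reg}(T,i,\alpha)]}n\le\Big(R\sqrt V+\frac{\mu R^2}2+\frac{12V}\mu\Big)+\big(LG\sqrt d+3\Gamma+24L\Lambda d\ln T\big).$$

The first bracket equals $(\sqrt5/2+5/2+3)\Gamma R\sqrt{T/n}\le7\Gamma R\sqrt{T/n}$. The second is at most $28\Lambda dL\ln T$. This proves (i).

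For (ii), discard the terms $-Q_b/\Lambda$ in (14) and use $S_b^2\le4L|\mathcal T_b|\Gamma^2/\mu$. The right side is then at most

$$\Big(2+\frac{\sqrt5}2+\frac72+\frac{24}7\Big)\Gamma R\sqrt{LT}+\Gamma\le11\Gamma R\sqrt{LT}+\Gamma.\qquad∎$$

Independence across learners was used only in (13). Without it, (13) holds with $V=5\Gamma^2T/4$, by convexity of the squared norm. Taking $\mu=5\Gamma\sqrt T/R$ then proves the claim in the remark of Section 3.1.

### B.3 Proof of Lemma 2

We use the cutting-plane method of Vaidya (1996); see Bubeck (2015, Section 2.3). This deterministic method takes values and subgradients of a convex $\ell$-Lipschitz function on a ball of radius $U$ in $\mathbb R^d$. Within $O(d\log(2+d\ell U/\gamma))$ queries, its best query point is $\gamma$-optimal over the ball. We apply it to a dual problem and recover a primal point from the oracle's answers, in the spirit of Nemirovski et al. (2010).

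Let $\psi(x)=\Psi(x)-\langle Z_{b-2},x\rangle$ and $\gamma=\mu/(2T^2)$. On $\mathcal K$,

$$\|\nabla\psi\|\le U:=2T\Gamma+\mu R+\lambda T\sqrt d.$$

For a nonempty compact convex set $\mathcal S\subseteq\mathcal K$, define

$$\Phi_{\mathcal S}(p)=\max_{v\in\mathcal S}\langle-p,v\rangle+\max_{x\in\mathcal X}\big(\langle p,x\rangle-\psi(x)\big).$$

This function is convex. If $v$ and $x$ attain the two maxima, then $x-v$ is a subgradient, so $\Phi_{\mathcal S}$ is $\sqrt d$-Lipschitz.

Let $x^*$ minimize $\psi$ over $\mathcal S$. Choosing $v=x=x^*$ shows that $\Phi_{\mathcal S}\ge-\psi(x^*)$. Equality holds at $p=\nabla\psi(x^*)$, by first-order optimality and convexity. Thus

$$\min_{\|p\|\le U}\Phi_{\mathcal S}(p)=-\min_{\mathcal S}\psi.\tag{15}$$

Run the cutting-plane method on $\Phi_{\mathcal K}$. Since $\psi$ is separable, each query costs one linear optimization step over $\mathcal K$ and $d$ scalar maximizations. Let $\hat p$ be the best query point, and let $\mathcal S$ be the convex hull of the points returned by the linear optimization oracle.

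Every value and subgradient in this run is also valid for $\Phi_{\mathcal S}$. The same run is therefore a run on $\Phi_{\mathcal S}$, and $\hat p$ is $\gamma$-optimal for that function too. By (15),

$$-\min_{\mathcal K}\psi\le\Phi_{\mathcal K}(\hat p)=\Phi_{\mathcal S}(\hat p)\le-\min_{\mathcal S}\psi+\gamma.$$

Let $u_{b+1}$ minimize $\psi$ over $\mathcal S$. This is an explicit convex program in the weights of the returned points, and it needs no further access to $\mathcal K$. Strong convexity gives

$$\|u_{b+1}-P(Z_{b-2})\|^2\le2\gamma/\mu=1/T^2.$$

Finally, $\mu\ge\Gamma/\sqrt{nd}$ under both tunings, while $\lambda\le24T\Lambda$ under (i) and $\lambda=0$ under (ii). So $U/\gamma$ is polynomial in $n,d,T$ and, under (i), in $\Lambda/\Gamma$. This gives the stated bounds on $N$. ∎

## Appendix C. Analysis of the Lower Bounds

### C.1 Proof of Theorem 3

Index $8m$ of the coordinates by pairs $(a,k)\in[m]\times[8]$, and call the eight coordinates with a given $a$ a *group*. Let $\mathcal K$ consist of the nonnegative vectors that vanish on the remaining coordinates and satisfy

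$$\sum_{k=1}^8x_{(a,k)}\le\frac R{\sqrt m}\qquad\text{for all }a\in[m].$$

This is a downward-closed subset of $\mathcal X$ with radius $R$. We prove the two bounds separately.

**The statistical term.** Let $v_k=m^{-1/2}\sum_ae_{(a,k)}$. These are unit vectors. On $\mathcal K$, each $\langle v_k,x\rangle$ has maximum $R$, and $\sum_k\langle v_k,x\rangle\le R$.

Put $\beta=1/(4\sqrt{nT})$. In instance $\kappa\in[8]$, every reward equals $\frac{G\beta}8\langle v_\kappa,x\rangle$. Each query is answered independently as follows. The oracle draws $k$ uniformly from $[8]$, draws a sign $s\in\{\pm1\}$ with mean $\beta\,\mathbb 1[k=\kappa]$, and returns $Gsv_k$. This satisfies Assumption 3. Let instance $0$ use unbiased signs throughout.

Define $X_\kappa=\frac1{RT}\sum_t\langle v_\kappa,x_t^i\rangle\in[0,1]$. Since $\sum_\kappa X_\kappa\le1$, some $\kappa$ has $\mathbb E_0X_\kappa\le1/8$.

For one answer, the KL divergence of instance $\kappa$ from instance $0$ is at most the $\chi^2$-divergence, which is $\beta^2/8$. There are at most $nT$ answers, so Pinsker's inequality gives

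$$\mathbb E_\kappa X_\kappa\le\frac18+\sqrt{\frac{nT\beta^2}{16}}=\frac3{16}.$$

The expected regret on instance $\kappa$ is therefore at least

$$nT\cdot\frac{G\beta R}8\Big(\frac14-\frac3{16}\Big)=\frac{GR\sqrt{nT}}{512}.$$

**The network term.** As in the D-OCO lower bound of Wan et al. (2024), we hide rewards at distant learners. Call a vertex *far* if its distance from $i$ is at least $\tau$. The oracles are exact.

Cut the horizon immediately after every $\tau$-th communication round. This produces at most $I=\lfloor M/\tau\rfloor+1$ intervals, and $T/I\ge D$. Within an interval, at most $\tau-1$ communication steps precede any decision. So the decisions of learner $i$ in an interval cannot depend on the rewards that far vertices receive in that interval.

Select intervals and assign them disjoint sets of $p$ groups as follows.

- If $I\ge m$, let $p=1$ and select the $m$ longest intervals, or all intervals if there are fewer. Their total length is $T'\ge Tm/I$.
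- If $I<m$, let $p=\lfloor m/I\rfloor\ge m/(2I)$ and select all intervals. Their total length is $T'=T$.

For each selected interval, draw an independent uniform label $\kappa\in[8]$. During that interval, give every far vertex the reward

$$\frac G{\sqrt p}\sum_ax_{(a,\kappa)},$$

where $a$ ranges over the groups assigned to the interval. All other rewards are zero.

The assigned groups are disjoint. Hence a single point of $\mathcal K$ earns $GR\sqrt{p/m}$ from every far vertex in every selected round. The decision of learner $i$ is independent of the current label, so it earns at most one eighth of this amount in expectation. Its expected regret is thus at least

$$\Big(\alpha-\frac18\Big)\frac n2\,T'GR\sqrt{\frac pm}\ \ge\ \frac{nGRT}{16}\min\Big\{\frac{\sqrt m}I,\frac1{\sqrt{2I}}\Big\}\ \ge\ \frac{nGR}{23}\min\{\sqrt m\,D,\sqrt{TD}\}.$$

Some fixed choice of the labels attains at least this expectation. ∎

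### C.2 Proof of Corollary 3

For the upper bound, take $R=\sqrt d$ and $L=\lceil CT/M\rceil=\tilde O(\Delta)$, and use the better of the two tunings in Theorem 2. This works on every network. The bound for the ratio $3/8$ implies the bound for $1/e$.

For the lower bound, arrange $4\tau$ equal clusters in a ring, and join two vertices when their clusters are equal or adjacent. Let $A$ be the Kronecker product of the lazy random walk on the $4\tau$-cycle with the averaging matrix of one cluster. Then Assumption 4 holds with

$$\rho=\sin^2\big(\pi/(4\tau)\big)=\Theta(\tau^{-2}).$$

From any vertex, $2\tau+1$ of the clusters lie at ring distance at least $\tau$, so Theorem 3 applies. Since $M\ge\tau$, we have $D\ge\tau T/(2M)=\Omega(\Delta)$. Taking $R=\sqrt m=\Theta(\sqrt d)$ gives the matching lower bound. ∎
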